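# Optimal One-Pass Streaming Maximization of Non-submodular Functions on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-pass maximization of a normalized monotone function on a box $[\mathbf B]$ of the integer lattice under a cardinality constraint $k$. Liu, Chen, Wang and Wu obtained the ratio $1-2^{-\gamma}-\epsilon$, where $\gamma$ is the diminishing-return (DR) ratio. We obtain $\frac{\kappa}{1+\kappa}-\epsilon$, where the *cross ratio* $\kappa\ge\gamma$ measures only the interaction between different coordinates. For fixed $\epsilon$ and a fixed, known positive lower bound on $\gamma$, our deterministic algorithm uses $O(k)$ space and $O(\log(\|\mathbf B\|_\infty+1))$ queries per element. The hidden constants are exponential in a power of $1/\epsilon$. Without a lower bound on $\gamma$, the same ratio holds with space polynomial in $k$. We also prove that the ratio is optimal for every $\kappa\in(0,1]$. For $n\ge k$ and $k$ large in terms of $\epsilon$, exceeding it by $\epsilon$ on streams of length $n$ takes $\Omega(\epsilon^4n)$ bits, even with randomization and unlimited queries on infeasible vectors.

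**Keywords:** Streaming algorithm · Cardinality constraint · Non-submodular maximization · Integer lattice · Lower bound

## 1 Introduction

A function is DR-submodular if the gain from one more unit of an item never grows as the solution grows. On the integer lattice this can fail for two reasons. Different items may complement each other, or a single item may become more effective once enough of it has been bought. The DR ratio $\gamma$ of Kuhnle et al. [4] does not distinguish the two. We show that only the first affects the approximation ratio attainable in one pass.

The elements of a ground set $E$ of size $n$ arrive in an arbitrary order, each with a capacity $B(e)\in\mathbf Z_+$. Given a value oracle for a monotone function $f$ with $f(\mathbf 0)=0$, the problem is

$$\max f(\boldsymbol x)\quad\text{s.t.}\quad \|\boldsymbol x\|_1\le k,\quad \boldsymbol x\le\mathbf B,\quad \boldsymbol x\in\mathbf Z_+^E. \tag{1}$$

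Liu et al. [1] gave a one-pass $(1-2^{-\gamma}-\epsilon)$-approximation for (1). It uses $O(k\epsilon^{-1}\log(k/\gamma))$ space and $O(\epsilon^{-1}\log(k/\gamma)\log\|\mathbf B\|_\infty)$ queries per element.

**Our Contribution.** The cross ratio $\kappa$ (Definition 2) compares the gains of an item only at points that hold the same amount of that item. We always have $\kappa\ge\gamma$, and $\gamma$ can be arbitrarily small for any given $\kappa$. We prove two results.

- **An algorithm (Theorem 2).** Given any $\gamma_0\in[0,\gamma]$, one deterministic pass achieves the ratio $\frac{\kappa}{1+\kappa}-\epsilon$. It uses $Ck$ space and $C\log(\|\mathbf B\|_\infty+1)$ queries per element, where $C=(\min\{k,1/\gamma_0\}/\epsilon)^{O(\epsilon^{-3})}$. The algorithm need not know $\kappa$.
- **A matching lower bound (Theorem 3).** For $n\ge k\ge C_0\epsilon^{-4}$, with $C_0$ an absolute constant, a one-pass algorithm with expected ratio $\frac{\kappa}{1+\kappa}+\epsilon$ needs $\Omega(\epsilon^4n)$ bits. It may query any vector supported on the elements that have arrived. The bound already holds for set functions with DR ratio at least $\kappa$.

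For comparison with [1], note that

$$1-2^{-\gamma}\le\frac{\gamma}{1+\gamma}\le\frac{\kappa}{1+\kappa},$$

and the first inequality is strict for $0<\gamma<1$. By Theorem 3, the middle term is the best guarantee in terms of $\gamma$ alone that sublinear memory permits. Theorem 2 exceeds it whenever $\kappa>\gamma$ and $\epsilon$ is small enough.

For fixed $\epsilon$ and $\gamma_0>0$, we also remove the factor $\log k$ from both resource bounds of [1]. The cost is the factor $C$, which is exponential in a power of $1/\epsilon$, whereas the bounds of [1] are linear in $1/\epsilon$. For $\gamma_0=0$ and fixed $\epsilon$, our space is polynomial in $k$ rather than linear.

### 1.1 Additional Related Work

**Integer Lattice.** Soma and Yoshida [6] gave offline $(1-1/e-\epsilon)$-approximations for DR-submodular and lattice submodular functions under a cardinality constraint. Lattice submodularity is equivalent to the weak DR property (see Bian et al. [7]). The cross ratio is the quantitative form of that property.

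**Streaming Model.** For submodular set functions, Badanidiyuru et al. [2] achieved $1/2-\epsilon$ in one pass, and Kazemi et al. [3] reduced the space to $O(k/\epsilon)$. Zhang et al. [8] report the same ratio for lattice submodular functions. Hajiaghayi, Mittal and Monemizadeh [9] recently obtained it for submodular set functions under a knapsack constraint, with space linear in the size of the largest feasible set. Thus we do not claim the ratio at $\kappa=1$ as new.

Norouzi-Fard et al. [11] proved that $1/2$ is optimal when only feasible sets are queried, and Feldman et al. [10] removed this restriction. Our hard function builds on the layered coverage function of [10]. The additions are a rule that delays the full value of an optimal element until a later layer is present, and layer weights adapted to $\kappa$.

Our algorithm also borrows several ideas. Guessing the gains of optimal elements in arrival order follows the branching method of Huang et al. [12]. Prices that rise with the resources consumed are standard in online primal-dual algorithms [16] and appear in streaming work such as [17]. Restricting the guesses of the optimum by the best value found so far follows [3], and Kuhnle [15] uses a constant-factor estimate for a similar purpose.

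**Non-submodular Functions.** Wang et al. [5] obtained the one-pass ratio $1-2^{-\gamma}-\epsilon$ for set functions. Offline, polynomially many queries cannot beat $1-e^{-\gamma}$ [13]. A bound on the submodularity ratio alone does not give a constant streaming ratio in worst-case order [14].

Section 2 defines the two ratios and gives an optimal solution a convenient structure. Section 3 presents the algorithm when an estimate of the optimum is known, and Section 4 removes this assumption. Section 5 proves the lower bound.

## 2 Preliminaries

**Notations.** Let $[\mathbf B]=\{\boldsymbol x\in\mathbf Z_+^E:\boldsymbol x\le\mathbf B\}$, and let $\chi_e$ be the unit vector of $e$. We write $f_{\boldsymbol x}(\boldsymbol y)=f(\boldsymbol x+\boldsymbol y)-f(\boldsymbol x)$, and $\vee,\wedge$ denote the coordinate-wise maximum and minimum. A *block* of size $\ell$ is a vector $\ell\chi_e$. The optimum of (1) is $OPT$. For upper bounds, space counts stored elements and numbers.

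**Definition 1 (DR Ratio [4]).** *The DR ratio $\gamma$ is the largest number in $[0,1]$ such that $\gamma f_{\boldsymbol y}(\chi_e)\le f_{\boldsymbol x}(\chi_e)$ whenever $\boldsymbol x\le\boldsymbol y$ and $\boldsymbol y+\chi_e\le\mathbf B$.*

**Definition 2 (Cross Ratio).** *The cross ratio $\kappa$ is the largest number in $[0,1]$ such that $\kappa f_{\boldsymbol y}(\chi_e)\le f_{\boldsymbol x}(\chi_e)$ whenever $\boldsymbol x\le\boldsymbol y$, $\boldsymbol y+\chi_e\le\mathbf B$ and $x(e)=y(e)$.*

Clearly $\kappa\ge\gamma$, with equality for set functions.

**Lemma 1.** *For all $\boldsymbol u\le\boldsymbol a$ and $\boldsymbol z$ in $[\mathbf B]$,*

$$\kappa\,\big(f(\boldsymbol a\vee\boldsymbol z)-f(\boldsymbol a)\big)\le f(\boldsymbol u\vee\boldsymbol z)-f(\boldsymbol u).$$

*Proof.* Join the coordinates of $\boldsymbol z$ to both vectors one at a time. This preserves their order, so it suffices to treat $\boldsymbol z=\ell\chi_e$. If $\ell\le a(e)$, the left side is zero. Otherwise, for $a(e)\le j<\ell$, the vectors $\boldsymbol u\vee j\chi_e\le\boldsymbol a\vee j\chi_e$ both have $e$-coordinate $j$. Summing Definition 2 over these $j$ bounds the left side by $f(\boldsymbol u\vee\ell\chi_e)-f(\boldsymbol u\vee a(e)\chi_e)$. Monotonicity completes the proof. ∎

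Lemma 1 also shows that the cross ratio does not decrease if we replace each $x(e)$ by $\varphi_e(x(e))$, for nondecreasing integer maps with $\varphi_e(0)=0$. Such a substitution, for example one that models a set-up cost, can make the DR ratio zero.

**Parameters.** Fix $\epsilon\in(0,1/2]$ and $\gamma_0\in[0,\gamma]$, and put

$$h=\lceil 20/\epsilon\rceil,\qquad \eta=1/h,\qquad R=1024h^2,\qquad M=2hR,$$

$$\Sigma=\{\sigma\in\{0,1,2,4,8,\dots\}:\ \sigma\le k,\ \ 2(\sigma+1)>\eta\gamma_0k\}.$$

The members of $\Sigma$ are guesses for the unused budget of a nearly optimal solution. The next lemma is our only use of the DR ratio.

**Lemma 2.** *For every feasible $\boldsymbol z^0$ there is $\boldsymbol z^1\le\boldsymbol z^0$ with $\|\boldsymbol z^1\|_1\le k-\lfloor\eta\gamma_0k\rfloor$ and $f(\boldsymbol z^1)\ge(1-\eta)f(\boldsymbol z^0)$.*

*Proof.* Let $r=\lfloor\eta\gamma_0k\rfloor$, $N=\|\boldsymbol z^0\|_1$ and $r'=N-k+r$. We may assume $r'>0$. Then $\gamma>0$, and $N\le k$ gives $r'/N\le r/k\le\eta\gamma$.

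Build $\boldsymbol z^0$ one unit at a time, with gains $\mu_1,\dots,\mu_N$. Delete the $r'$ units of smallest gain to obtain $\boldsymbol z^1$. Their gains sum to at most $\eta\gamma f(\boldsymbol z^0)$. Now restore them in their original order. When unit $i$ is restored, all earlier units are present, so it adds at most $\mu_i/\gamma$. Hence $f(\boldsymbol z^0)-f(\boldsymbol z^1)\le\eta f(\boldsymbol z^0)$. ∎

List the support of a vector $\boldsymbol z$ in arrival order. An *$s$-segmentation* of $\boldsymbol z$ partitions this list into consecutive segments $G$, each of which is a single element or has size $z(G)=\sum_{e\in G}z(e)$ at most $s$.

**Lemma 3.** *For every feasible $\boldsymbol z^0$ there are $\boldsymbol z\le\boldsymbol z^0$ and $\sigma\in\Sigma$ such that*

- $\|\boldsymbol z\|_1\le k-\sigma$ *and* $\kappa f(\boldsymbol z)\ge(\kappa-2\eta)f(\boldsymbol z^0)$;
- $\boldsymbol z$ *has a $\lfloor2\sigma/R\rfloor$-segmentation with at most $M$ segments.*

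*Proof.* Take $\boldsymbol z^1$ from Lemma 2. Let $s_0\ge0$ be the least integer for which $\boldsymbol z^1$ has an $s_0$-segmentation with at most $M$ segments. If $s_0=0$, put $\boldsymbol z=\boldsymbol z^1$.

Otherwise, repeatedly cut off the shortest prefix of the list that has size at least $s_0$. This produces $g$ groups and a remainder of size less than $s_0$. Splitting the last element off each group gives an $(s_0-1)$-segmentation with at most $2g+1$ segments. By minimality $2g+1>M$, so $g\ge hR$.

Add the groups in order and record their gains. Delete the $R$ groups of smallest gain to obtain $\boldsymbol z$. Their gains sum to at most $\eta f(\boldsymbol z^1)$. Restoring them in order and applying Lemma 1 gives $\kappa(f(\boldsymbol z^1)-f(\boldsymbol z))\le\eta f(\boldsymbol z^1)$.

In both cases $\kappa f(\boldsymbol z)\ge(\kappa-2\eta)f(\boldsymbol z^0)$, and $\boldsymbol z$ inherits an $s_0$-segmentation with at most $M$ segments. The unused budget $\Delta=k-\|\boldsymbol z\|_1$ is at least $\max\{Rs_0,\lfloor\eta\gamma_0k\rfloor\}$. Let $\sigma$ be the largest member of $\{0,1,2,4,\dots\}$ that is at most $\Delta$. Then $2\sigma\ge\Delta$, which gives $\lfloor2\sigma/R\rfloor\ge s_0$ and $2(\sigma+1)>\eta\gamma_0k$. ∎

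## 3 Streaming Algorithm with a Known Estimate of $OPT$

In this section we are given $V>0$ such that every feasible vector supported on the stream has value at most $V$.

**Overview of Algorithm.** We run a family of *plans* in parallel. One of them will have an instruction for each segment of the vector $\boldsymbol z$ in Lemma 3.

For a one-element segment, the plan guesses the size and gain of its block and waits for a block that is as good. This avoids truncating a block, which could destroy most of its value.

For a segment of several small blocks, the plan buys small blocks at a price per unit. The price rises with the *debt*, the amount bought in excess of the sizes of such segments so far. A large debt is therefore backed by large gains, while a small debt shows that the rejected blocks were worth little.

For $\sigma\in\Sigma$ define

$$s=\Big\lfloor\frac{2\sigma}{R}\Big\rfloor,\qquad q=\Big\lfloor\frac{\sigma}{2M}\Big\rfloor+1,\qquad \delta=\frac{\eta V}{M},\qquad c=\frac{32V}{\sigma^2},\qquad \Psi(D)=\frac{cD^2}{2},$$

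with $c=0$ if $\sigma=0$. Direct substitution gives

$$q-1\le s\le\sigma/4,\qquad M(q-1)\le\sigma/2,\qquad 4cs^2\le\delta. \tag{2}$$

Let $\Gamma(e)=\{\min\{\lfloor(1+\eta)^i\rfloor,B(e),s\}:i\ge0\}$. For every integer $1\le\ell\le\min\{B(e),s\}$, this set has a member in $[\ell,(1+\eta)\ell]$.

An *instruction* has a type (*wait* or *buy*), an allowance $w\in\{q,2q,\dots\}$ with $w\le k$, and a target $v\in\{0,\delta,2\delta,\dots,V\}$. A *plan* consists of some $\sigma\in\Sigma$ and a list of at most $M$ instructions.

**Algorithm 1.** Run-Plan

```
 1: x ← 0, D ← 0
 2: for each instruction (type, w, v), in order, do
 3:    f₀ ← f(x)
 4:    while f(x) − f₀ < v do
 5:       read the next element e (if there is none, return x)
 6:       if type = wait then
 7:          ℓ ← min{w, B(e)}
 8:          if ‖x‖₁ + ℓ ≤ k and f_x(ℓχ_e) ≥ v then x ← x + ℓχ_e
 9:       else
10:          ℓ ← the largest member of Γ(e) ∪ {0} with
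                 ‖x‖₁ + ℓ ≤ k and f_x(ℓχ_e) ≥ ℓ·c(D + s)
11:          x ← x + ℓχ_e, D ← D + ℓ
12:    if type = buy then D ← max{0, D − w}
13: return x
```

An instruction with target zero reads no element. The size test is made before the oracle is called, so only feasible vectors are queried.

**Lemma 4.** *Suppose the allowances of a plan sum to at most $k-\sigma/2$. The following hold for any targets, including infinite ones.*

1. *Within the loop of a buy instruction, each increase of $\Psi(D)$ is at most the corresponding increase of $f(\boldsymbol x)$.*
2. *Every block considered in line 8 or 10 passes the test $\|\boldsymbol x\|_1+\ell\le k$.*

*Proof.* A purchase of size $\ell\le s$ gains at least

$$c\ell(D+s)\ge c\ell(D+\ell/2)=\Psi(D+\ell)-\Psi(D).$$

This proves the first claim. No other step increases $D$, so $\Psi(D)\le f(\boldsymbol x)\le V$ throughout. Hence $D\le\sigma/4$. (If $\sigma=0$, then $s=0$ and $D$ stays zero.)

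Let $W$ be the total allowance of the completed instructions. Before each element is read, we have $\|\boldsymbol x\|_1\le D+W$. Indeed, a wait instruction adds at most $w$ units and then ends. A buy instruction charges its units to $D$, and at its end lowers $D$ by at most $w$. Every block considered has size at most $w$ or at most $s\le\sigma/4$. In either case $\|\boldsymbol x\|_1+\ell\le k$. ∎

**Theorem 1.** *For every feasible $\boldsymbol z^0$ supported on the stream, some plan returns a feasible $\boldsymbol x$ with*

$$(1+\kappa)f(\boldsymbol x)\ge\kappa f(\boldsymbol z^0)-7\eta V.$$

*Proof.* Take $\boldsymbol z$ and $\sigma$ from Lemma 3, with segments $G_1,\dots,G_m$, where $m\le M$. Let the allowance $w_j$ be $z(G_j)$ rounded up to a multiple of $q$. By (2), $\sum_jw_j\le k-\sigma/2$, so Lemma 4 applies.

We choose the types and targets inductively. Let $(\boldsymbol x_j,D_j)$ be the state after instruction $j$, with $\boldsymbol x_0=\mathbf 0$ and $D_0=0$. Instruction $j$ will end without reading past the last element of $G_j$. In particular, all of $G_j$ is unread when it starts. We also construct a vector $\boldsymbol y_j\ge\boldsymbol x_j$, vectors $\boldsymbol u_e\le\boldsymbol y_j$ for $e\in G_j$, and a number $C_j\ge0$ such that

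$$f(\boldsymbol y_j)-f(\boldsymbol x_j)\le\delta, \tag{3}$$

$$\sum_{e\in G_j}\big(f(\boldsymbol u_e\vee z(e)\chi_e)-f(\boldsymbol u_e)\big)\le(1+\eta)C_j, \tag{4}$$

$$C_j\le f(\boldsymbol x_j)-f(\boldsymbol x_{j-1})+\Psi(D_{j-1})-\Psi(D_j)+2\delta. \tag{5}$$

*Case 1: $G_j=\{e\}$.* Put $C_j=f_{\boldsymbol x_{j-1}}(z(e)\chi_e)$. By Lemma 4, the vector $\boldsymbol x_{j-1}+z(e)\chi_e$ is feasible, so $C_j\le V$. Use a wait instruction with target $\delta\lfloor C_j/\delta\rfloor$.

Since $\min\{w_j,B(e)\}\ge z(e)$, the element $e$ would pass line 8. The instruction therefore ends at $e$ or earlier, and it gains at least $C_j-\delta$. As $D_j=D_{j-1}$, the choices $\boldsymbol y_j=\boldsymbol x_j$ and $\boldsymbol u_e=\boldsymbol x_{j-1}$ satisfy (3)–(5).

*Case 2: $|G_j|\ge2$.* Then $z(G_j)\le s$, and $w_j\le2s$ by (2). Consider a *trial run* of a buy instruction with infinite target. It starts from $(\boldsymbol x_{j-1},D_{j-1})$ and is stopped just after the last element of $G_j$. Let $(\boldsymbol y_j,\widehat D)$ be its final state, and put $C_j=c(\widehat D+s)w_j$.

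The actual instruction is a buy instruction with target

$$\delta\,\big\lfloor (f(\boldsymbol y_j)-f(\boldsymbol x_{j-1}))/\delta\big\rfloor\le V.$$

It follows the trial run and leaves its loop in an intermediate state $(\boldsymbol x_j,D')$ of that run. This gives (3).

For $e\in G_j$, let $\boldsymbol y$ and $\boldsymbol u_e$ be the trial vectors just before and just after $e$ is processed. If $u_e(e)\ge z(e)$, the term of $e$ in (4) is zero. Otherwise choose $\ell\in\Gamma(e)$ with $z(e)\le\ell\le(1+\eta)z(e)$. This size fits by Lemma 4 and exceeds the size bought, so it failed the price test. The debt at that moment was at most $\widehat D$. Thus

$$f(\boldsymbol u_e\vee z(e)\chi_e)-f(\boldsymbol u_e)\le f_{\boldsymbol y}(\ell\chi_e)\le(1+\eta)\,z(e)\,c(\widehat D+s).$$

Summing over $e\in G_j$ gives (4).

For all $D,w\ge0$ we have

$$cDw\le\Psi(D)-\Psi(\max\{0,D-w\})+cw^2/2.$$

This is an equality for $D\ge w$, and follows from $2Dw\le D^2+w^2$ otherwise. Since $D_j\le\max\{0,\widehat D-w_j\}$ and $w_j\le2s$, we obtain from (2) that

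$$C_j\le\Psi(\widehat D)-\Psi(D_j)+4cs^2\le\Psi(\widehat D)-\Psi(D_j)+\delta.$$

Lemma 4 and (3) give

$$\Psi(\widehat D)-\Psi(D_{j-1})\le f(\boldsymbol y_j)-f(\boldsymbol x_{j-1})\le f(\boldsymbol x_j)-f(\boldsymbol x_{j-1})+\delta.$$

The last two displays prove (5).

*Combining the segments.* Let $\boldsymbol x=\boldsymbol x_m$ and $\boldsymbol a=\boldsymbol x\vee\boldsymbol y_1\vee\dots\vee\boldsymbol y_m$. The vector $\boldsymbol a$ is used only in the analysis and need not be feasible. Summing (5) gives

$$\sum_jC_j\le f(\boldsymbol x)+2\eta V.$$

Join the $\boldsymbol y_j$ to $\boldsymbol x$ one at a time. Lemma 1 with $\boldsymbol u=\boldsymbol x_j$, together with (3), gives

$$\kappa\big(f(\boldsymbol a)-f(\boldsymbol x)\big)\le\eta V.$$

Next join the blocks of $\boldsymbol z$ to $\boldsymbol a$ one at a time. Lemma 1 with $\boldsymbol u=\boldsymbol u_e$, together with (4), gives

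$$\kappa\big(f(\boldsymbol a\vee\boldsymbol z)-f(\boldsymbol a)\big)\le(1+\eta)\sum_jC_j.$$

Using monotonicity and $f(\boldsymbol x)\le V$, we conclude that

$$\kappa f(\boldsymbol z)\le\kappa f(\boldsymbol x)+\eta V+(1+\eta)\big(f(\boldsymbol x)+2\eta V\big)\le(1+\kappa)f(\boldsymbol x)+5\eta V.$$

Finally, $\kappa f(\boldsymbol z)\ge\kappa f(\boldsymbol z^0)-2\eta V$ by Lemma 3. ∎

## 4 The One Pass Streaming Algorithm

Theorem 1 needs $V$ only up to a constant factor. We keep the powers of two in a short window above the best value found so far. The approximation guarantee for earlier prefixes will show that little is lost when the correct guess starts late.

**Algorithm 2.** Streaming Algorithm

```
Require: f, k, ε, γ₀
1: best ← 0
2: for each arriving element e do
3:    replace best by min{B(e), k}·χ_e if that has larger value
4:    L ← f(best);  𝒱 ← {2^i : i ∈ Z, L ≤ 2^i ≤ L/η²}
5:    discard the plans of every V outside 𝒱
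6:    start all plans for every V that is new in 𝒱
7:    pass e to all running plans
8:    replace best by the best vector held by a plan if that has larger value
9: return best
```

**Theorem 2.** *Let $f$ be monotone with $f(\mathbf 0)=0$, DR ratio $\gamma$ and cross ratio $\kappa$. Let $\epsilon\in(0,1/2]$ and $\gamma_0\in[0,\gamma]$, and put $\Lambda=\min\{k,1/\gamma_0\}$, where $1/0=\infty$. Then*

- *Algorithm 2 returns a feasible vector of value at least $\big(\frac{\kappa}{1+\kappa}-\epsilon\big)OPT$.*
- *It makes one pass, uses $Ck$ space, and makes $C\log(\|\mathbf B\|_\infty+1)$ queries per element, where $C=(\Lambda/\epsilon)^{O(\epsilon^{-3})}$. All queries are on feasible vectors.*

*Proof.* Put $\rho=\kappa/(1+\kappa)$. We may assume $\rho>\epsilon$, and then $\rho-18\eta\ge\eta$. Let $OPT_t$ be the optimum over the first $t$ elements $e_1,\dots,e_t$. Let $L_t$ be the value of the best vector after $e_t$ is processed. We prove by induction that

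$$L_t\ge(\rho-18\eta)\,OPT_t. \tag{6}$$

This is trivial if $OPT_t=0$, which includes $t=0$. Otherwise let $V$ be the power of two with $OPT_t\le V<2\,OPT_t$.

During the first $t$ iterations, the value $L$ in line 4 is nondecreasing and at most $V$. Let $t_0$ be the first of these iterations in which $L\ge\eta^2V$, or $t+1$ if there is none. The plans for $V$ start in iteration $t_0$ and are not discarded up to iteration $t$. Let $\boldsymbol z^0$ be the restriction to $e_{t_0},\dots,e_t$ of an optimal vector for the first $t$ elements.

Suppose $t_0\ge2$. In iteration $t_0-1$ we had $L<\eta^2V$. Hence every feasible block of $e_{t_0-1}$ has value less than $\eta^2V$. Also $L_{t_0-2}<\eta^2V$, so the induction hypothesis gives $OPT_{t_0-2}\le\eta V$. Two applications of Lemma 1 with $\boldsymbol u=\mathbf 0$ now yield

$$\kappa\big(OPT_t-f(\boldsymbol z^0)\big)\le\eta V+\eta^2V\le2\eta V.$$

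This inequality is trivial when $t_0=1$.

Apply Theorem 1 to the stream $e_{t_0},\dots,e_t$. (If this stream is empty, then $\boldsymbol z^0=\mathbf 0$ and the bound below is immediate.) We obtain

$$(1+\kappa)L_t\ge\kappa\,OPT_t-9\eta V\ge(\kappa-18\eta)\,OPT_t.$$

This proves (6) and the approximation ratio.

**Memory and Query Complexity.** We have $|\mathcal V|=O(\log h)$ and $|\Sigma|=O(\log(h\Lambda))$. For $\sigma\in\Sigma$,

$$q\ge\max\Big\{1,\frac{\sigma+1}{2M}\Big\}\ge\max\Big\{1,\frac{\eta\gamma_0k}{4M}\Big\}.$$

So there are at most $k/q\le4hM\Lambda$ allowances, and there are $hM+1$ targets. Since $M=O(\epsilon^{-3})$, the number of running plans is $(\Lambda/\epsilon)^{O(\epsilon^{-3})}$. Each plan stores $O(k+M)$ elements and numbers, and makes $O(h\log(\|\mathbf B\|_\infty+1))$ queries per element. ∎

**Remark.** A knapsack constraint $\sum_ec_ex(e)\le k$ with positive integer costs reduces to (1) through the substitution $\varphi_e(t)=\lfloor t/c_e\rfloor$, which does not decrease the cross ratio. Taking $\gamma_0=0$ gives the ratio $\frac{\kappa}{1+\kappa}-\epsilon$ for that problem in space $(k/\epsilon)^{O(\epsilon^{-3})}$.

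## 5 A Matching Lower Bound

In this section $\kappa\in(0,1]$ is a given number, $\alpha=1/(1+\kappa)$, and $\rho=1-\alpha=\alpha\kappa$. All capacities are $0$ or $1$, so we identify vectors with sets and write $g(e\mid S)=g(S\cup\{e\})-g(S)$.

An algorithm may use unlimited computation and free random bits. It may query any set of elements that have arrived, stored or not and feasible or not. Its output must always be feasible. We count only the bits it keeps between arrivals.

**The Hard Function.** Fix a large integer $p$, and define

$$A_j=\Big(\frac{p+1-j}{p}\Big)^{\alpha}\quad(1\le j\le p+1),\qquad a_j=A_j-A_{j+1},\qquad \beta_j=\frac{\kappa a_j}{A_j}\quad(1\le j\le p).$$

Then $\sum_ja_j=1$, and concavity of $t^\alpha$ gives

$$a_1\le\dots\le a_p\le p^{-1/2},\qquad a_j\ge\alpha p^{-\alpha}(p+1-j)^{-\rho}. \tag{7}$$

Take disjoint layers $W_1,\dots,W_p$ of $N$ elements each, with one *marked* element $o_j\in W_j$ per layer. Let $\lambda(S)$ be the last layer that $S$ meets, with $\lambda(\emptyset)=0$. Call $o_j$ *exposed* in $S$ if $o_j\in S$ and $j<\lambda(S)$. Let $b_j(S)$ count the elements of $S\cap W_j$ that are not exposed. With $0^0=1$, put

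$$\pi_j(S)=\prod_{i\le j}(1-\beta_i)^{b_i(S)},\qquad r_j(S)=\sum_{\substack{i\ge j\\ o_i\text{ not exposed in }S}}a_i\pi_i(S),\qquad g(S)=1-r_1(S).$$

A marked element thus behaves like any other element of its layer until a later layer is present. In particular,

$$\text{the values of $g$ on subsets of }W_1\cup\dots\cup W_j\text{ do not depend on }o_j,\dots,o_p. \tag{8}$$

**Lemma 5.** *The function $g$ is monotone, satisfies $g(\emptyset)=0$, and has DR ratio at least $\kappa$. Moreover, $g(e\mid S)\le a_j$ for $e\in W_j$. Every set $O$ of marked elements satisfies $g(O)\ge\sum_{o_j\in O}a_j-p^{-1/2}$.*

*Proof.* Clearly $g(\emptyset)=0$. Define

$$\bar\pi_j(S)=\prod_{i\le j}(1-\beta_i)^{|(S\cap W_i)\setminus\{o_i\}|}.$$

This is nonincreasing in $S$, and $r_j(S)\le A_j\bar\pi_j(S)$. For $e\in W_j\setminus S$ and $\lambda=\lambda(S)$ there are four cases.

(a) If $j<\lambda$ and $e=o_j$, the $j$-th term of $r_1$ disappears. So $g(e\mid S)=a_j\bar\pi_j(S)$.

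(b) If $j\le\lambda$ and (a) does not apply, only $b_j$ changes. So $g(e\mid S)=\beta_jr_j(S)$. When $j=\lambda$ and $e=o_j$, this equals $\kappa a_j\bar\pi_j(S)$.

(c) If $j>\lambda$, and either $S=\emptyset$ or $o_\lambda\notin S$, then $g(e\mid S)=\beta_jA_j\bar\pi_j(S)=\kappa a_j\bar\pi_j(S)$.

(d) If $j>\lambda$ and $o_\lambda\in S$, then $o_\lambda$ becomes exposed. The terms of $r_1$ with index below $\lambda$ are unchanged. The sum of the other terms changes from $(A_\lambda-\kappa a_\lambda)\bar\pi_j(S)$ to $(A_{\lambda+1}-\kappa a_j)\bar\pi_j(S)$. So
$$g(e\mid S)=\big((1-\kappa)a_\lambda+\kappa a_j\big)\bar\pi_j(S).$$

In case (d) we have $a_\lambda\le a_j$ by (7). Hence in all cases

$$0\le g(e\mid S)\le a_j\bar\pi_j(S)\le a_j.$$

Now let $X\subseteq Y$ and $e\in W_j\setminus Y$. If $e=o_j$ or $j>\lambda(X)$, then

$$g(e\mid X)\ge\kappa a_j\bar\pi_j(X)\ge\kappa a_j\bar\pi_j(Y)\ge\kappa\,g(e\mid Y).$$

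Otherwise both gains fall under (b), and it suffices to show $r_j(Y)\le r_j(X)$. Add the elements of $Y\setminus X$ one at a time. Every intermediate set $S$ has $\lambda(S)\ge j$. In cases (a) and (b), no term of $r_j$ increases. In cases (c) and (d), only terms with index at least $\lambda(S)$ change, so $r_j$ drops by the nonnegative gain of the added element. This proves the bound on the DR ratio.

Finally, add the elements of a nonempty $O$ in layer order. By (c) and (d),

$$g(O)=\sum_{o_j\in O}a_j-(1-\kappa)a_{\lambda(O)},$$

and (7) gives the last claim. ∎

**Lemma 6.** *Let $\theta=(1+\ln p)/(p-1)<1$. Every set $S$ satisfies*

$$g(S)\le1-(1-\theta)\,\alpha\Big(1+\rho-\frac{\rho|S|}{p-1}\Big)+\sum_{o_j\in S}a_j.$$

*Proof.* By Lemma 5, we may assume that $S$ has no marked element. For $j<p$, the weighted AM-GM inequality gives

$$1-\beta_j=1-\kappa+\kappa\frac{A_{j+1}}{A_j}\ge\Big(\frac{A_{j+1}}{A_j}\Big)^{\kappa}=\Big(1+\frac1{p-j}\Big)^{-\rho}\ge e^{-\rho/(p-j)}.$$

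Therefore

$$\prod_{i<p}\pi_i(S)=\prod_{j<p}(1-\beta_j)^{(p-j)b_j(S)}\ge e^{-\rho|S|}.$$

By (7), $\prod_{i<p}a_i\ge(\alpha p^{-\alpha})^{p-1}(p!)^{-\rho}$. Apply AM-GM to the first $p-1$ terms of $r_1(S)$, and use $p!\le p^{p+1}e^{1-p}$. This gives

$$r_1(S)\ge(p-1)\alpha p^{-\alpha}(p!)^{-\rho/(p-1)}e^{-\rho|S|/(p-1)}\ge\alpha\Big(1-\frac1p\Big)p^{-2\rho/(p-1)}\,e^{\rho-\rho|S|/(p-1)}.$$

Since $\rho\le1/2$, we have $(1-1/p)\,p^{-2\rho/(p-1)}\ge1-\theta$. The inequality $e^x\ge1+x$ finishes the proof. ∎

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\in(0,1]$, $\epsilon\in(0,1/2]$ and $n\ge k\ge C_0\epsilon^{-4}$. Suppose that a randomized one-pass algorithm has expected value at least $\big(\frac{\kappa}{1+\kappa}+\epsilon\big)OPT$ on every instance of (1) with $n$ elements, budget $k$, capacities in $\{0,1\}$ and DR ratio at least $\kappa$. Then it uses $\Omega(\epsilon^4n)$ bits of memory.*

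*Proof.* Put $\xi=\epsilon/4$. Choose $p=O(\epsilon^{-2})$ so large that

$$p^{-1/2}+\theta+\frac1{p-1}\le\frac{\epsilon}{4},$$

and choose $C_0$ so that $k\ge p^2$. Let $d=\lfloor k/p\rfloor$ and $N=\lfloor n/(dp)\rfloor$. Then $k/d\le p+1$ and $dpN\ge n/2$.

Let $f$ be the sum of $d$ copies of $g$ on disjoint ground sets. It is monotone and has DR ratio at least $\kappa$. Choose all marked elements independently and uniformly within their layers. Independently of these choices and of each other, give the elements capacity $1$ with probability $1-\xi$, and capacity $0$ otherwise. Call the elements of capacity $1$ *present*.

The stream has $p$ phases, and phase $j$ lists layer $j$ of all copies in a fixed order. We pad the stream to length $n$ with elements of capacity $0$ that $f$ ignores.

The present marked elements form a feasible set. By Lemma 5, $\mathbb E[OPT]\ge d(1-\xi-p^{-1/2})$. Since $\rho+\epsilon\le1$, the output $S$ satisfies

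$$\mathbb E f(S)\ge d\,(\rho+\epsilon-\xi-p^{-1/2}). \tag{9}$$

Suppose the algorithm uses $b$ bits. We bound the expected number of marked elements of phase $j$ in $S$. Condition on the algorithm's random bits, on the capacities outside phase $j$, and on the marked elements of earlier phases. By (8), the memory state $\mu$ after phase $j$ is then a function of the set $X$ of present elements of that phase. In particular, $\mu$ is independent of the marked elements of phase $j$.

Let $K(\mu)$ be the intersection of all sets $X$ that lead to $\mu$. Once all marked elements are fixed, the output is determined by $\mu$. It must be feasible for every $X$ leading to $\mu$, so its elements from phase $j$ lie in $K(\mu)$.

The state $\mu$ occurs only if all of $K(\mu)$ is present. Hence $\Pr[\mu]\le(1-\xi)^{|K(\mu)|}\le e^{-\xi|K(\mu)|}$. The entropy of $\mu$ is at most $b$, so

$$\mathbb E|K(\mu)|\le\xi^{-1}\,\mathbb E\ln\frac{1}{\Pr[\mu]}\le\frac b\xi.$$

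Each element of phase $j$ is marked with probability $1/N$, independently of $\mu$. Thus $S$ contains at most $b/(\xi N)$ marked elements of phase $j$ in expectation.

Now sum Lemma 6 over the $d$ copies. Using $|S|/d\le p+1$, $\rho\le1/2$ and $\sum_ja_j=1$, we obtain

$$\mathbb Ef(S)\le d\Big(\rho+\theta+\frac1{p-1}\Big)+\frac{b}{\xi N}. \tag{10}$$

Comparing (9) and (10) gives $b/(\xi N)\ge d\epsilon/2$. Therefore

$$b\ge\frac{\epsilon^2dN}{8}\ge\frac{\epsilon^2n}{16p}=\Omega(\epsilon^4n).\qquad∎$$

These instances have both DR ratio and cross ratio at least $\kappa$. So for any $0\le\gamma_0\le\kappa_0\le1$ with $\kappa_0>0$, the ratio $\kappa_0/(1+\kappa_0)$ of Theorem 2 cannot be improved by a constant with $o(n)$ bits on the class of functions with $\gamma\ge\gamma_0$ and $\kappa\ge\kappa_0$.
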